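# Incentivized Exploration of Stochastic Bandits with Hidden Preferences: Optimal Regret and Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study incentivized exploration when myopic agents have private, heterogeneous preferences over $K$ arms. If every arm is best for a fraction $p$ of the agents, the scheme of Chen, Frazier and Kempe (COLT 2018) pays $O(K^2e^{2/p})$ in total and has regret $O(Ke^{2/p}+K\log^3T)$. We determine the optimal orders. With $L$ bounding the density of near-ties, they are $\Theta((L/p)\log K)$ for total compensation and, under bounded compensation, $\Theta((L/p)\log K\log T)$ for asymptotic regret. One scheme attains both without knowing $p$, $L$, $T$ or the preference distribution. A second scheme loses a polylogarithmic factor in compensation but also has $\tilde O(\sqrt{KT})$ regret for every sequence of preferences. Both tolerate inflated feedback from paid agents.

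## I. Introduction

In the multi-armed bandit (MAB) problem, a decision maker learns the quality of several arms by pulling them. On a review platform, customers make the pulls. Each customer (an agent) takes whatever looks best today, so a good product with a few unlucky reviews may never be tried again. The platform (the principal) can prevent this by paying for trials. Incentivized exploration asks how to keep both the agents' regret and the principal's payments small [3], [4].

When all agents rank the arms alike, the principal knows what to pay: the difference between the empirical means of the greedy arm and the recommended arm. Chakraborty and Chen [1], building on [4], [5], analyze this rule for non-stationary bandits with biased feedback. Their analysis rests on one inequality. If the recommendation maximizes an upper confidence bound, the compensation is at most the confidence radius of the recommended arm. Any bias proportional to the compensation is then controlled by that radius too.

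Customers, however, have different tastes. One traveler wants a quiet hotel, another wants a central one, and the platform cannot tell them apart. Chen, Frazier and Kempe [2] modeled this situation. They showed that if each arm is the favorite of a fraction $p>0$ of the agents, a *finite* total payment sustains polylogarithmic regret forever. Their bounds are polynomial in $1/p$ when $p$ is known or preferences are discrete. In general they are exponential in $1/p$, and hence in the number of arms. This leaves the following question open: *Is polynomial compensation enough when preferences are hidden and $p$ is unknown, and what are the optimal regret and compensation?*

**Contributions.** We answer both parts. The exact compensation used in [1] depends on the agent's preferences, but its upper bound, the confidence radius, does not. The principal can therefore post the radius as a public price. The remaining difficulty is deciding when to withdraw the price, since paying it forever costs at least order $\sqrt T$.

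We give two withdrawal rules. The first looks only at review counts. The second uses rare probes to measure how much demand the full prices would create, and subsidizes an arm only when its review count lags behind that demand. Our lower bounds hold even for a principal who knows the entire instance. Table I summarizes the results, with

$$\Lambda=\frac{L\log K}{p}.$$

*Table I. Expected regret and compensation without drift. The first row suppresses parameters other than $K,p,T$.*

| Scheme | Theorem | Regret | Compensation |
|---|---|---|---|
| Chen et al. [2] | – | $O(Ke^{2/p}+K\log^3T)$ | $O(K^2e^{2/p})$ |
| Alg. 1 | 1, 2 | $O(\Lambda\log T+K^2(L/p)^4)$ | $O(\Lambda)$ |
| Alg. 2 | 3, 4 | $O(\Lambda\log T+\Lambda\log^3(L/p))$ | $O(\Lambda\log^3(L/p))$ |
| Alg. 2, arbitrary preferences | 3, 4 | $O(\sqrt{KT\log(KT)})$ | $O(\sqrt{KT\log(KT)})$ |
| Lower bounds | 5, 6 | $\Omega(\Lambda\log T)$ | $\Omega(\Lambda)$ |

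**Related Work.** The closest work is [2], whose model we adopt. Paid exploration originates in [3]. For identical agents, Wang and Huang [4] show that logarithmic compensation is necessary and sufficient, and Liu et al. [5] introduce reward drift. Payments tied to confidence widths also appear in [7], where the goal is fairness. Other forms of heterogeneity are treated in [8], [9], [10]. Diverse *observed* contexts can make exploration unnecessary [11], [12]. In particular, the Greedy-First algorithm of [11] tests whether it needs to explore.

We borrow several standard devices. Bonuses that vanish for well-sampled arms come from MOSS [14], and a $\sqrt t$ sampling floor is used in [15]. Sparse random probing follows label-efficient prediction [16]. The passage from a margin condition to logarithmic regret is as in [13].

Section II defines the model. Section III presents the two schemes and their guarantees, and Section IV gives the lower bounds. All proofs are in the Appendix (Section VI).

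## II. Preliminaries

### A. MAB Problem with Hidden Preferences

There are $K\ge2$ arms with unknown attribute vectors $\mu_a\in\mathbb R^d$. The agent of round $t$ has a private type $\theta_t$, drawn independently from a distribution $F$. Her utility for arm $a$ is $u(\theta_t,a)=\langle\theta_t,\mu_a\rangle$. The *gap* of arm $a$ for type $\theta$ is $\max_bu(\theta,b)-u(\theta,a)$.

Every pull produces a public review. The $m$-th review of arm $a$ is $\mu_a+\zeta_{a,m}+\delta_{a,m}$, where $\zeta_{a,m}$ is noise and $\delta_{a,m}$ is a drift defined below. The noise vectors are independent of each other and of the types. We choose units so that, for every type $\theta$, all gaps are at most 1 and $\langle\theta,\zeta_{a,m}\rangle$ is centered and 1-sub-Gaussian. In these units, none of our bounds depends on $d$.

Define the advantage of an arm and the margin of a type by

$$A_a(\theta)=u(\theta,a)-\max_{b\ne a}u(\theta,b),\qquad M(\theta)=\max_aA_a(\theta).$$

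The following assumptions are those of [2].

**Assumption 1** (Every arm is a favorite). $F(A_a>0)\ge p>0$ for every arm $a$.

**Assumption 2** (Near-ties are rare). $F(M\le z)\le Lz$ for every $z>0$.

They imply $K\le1/p$ and $L\ge1$. We set

$$g_a=\sup\{g>0:F(A_a\ge g)\ge p/2\}\in(0,1]$$

and call a type with $A_a(\theta)\ge g_a$ a *fan* of arm $a$.

### B. Incentivized Exploration

Each arm starts with one unpaid review. At the start of round $t$, arm $a$ has $N_t(a)$ reviews with average $\bar X_t(a)$. Without seeing $\theta_t$, the principal posts a price $c_t(a)\ge0$ that it will pay for a pull of each arm $a$. The agent pulls

$$a_t\in\arg\max_a\ \hat u_t(\theta_t,a)+c_t(a),\qquad \hat u_t(\theta,a)=\langle\theta,\bar X_t(a)\rangle,$$

with ties broken in a fixed order, and receives $c_t(a_t)$.

As in [1], [5], a payment may inflate the resulting review. If its author received $\chi$, the drift satisfies $0\le\langle\theta,\delta_{a,m}\rangle\le l\chi$ for every type $\theta$. Otherwise it may depend arbitrarily on everything up to and including that round. The constant $l\ge0$ is unknown, and $l=0$ gives the model of [2].

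Let $\Delta_t$ be the gap of $a_t$ for $\theta_t$. The regret and compensation are

$$R_T=\mathbb E\sum_{t\le T}\Delta_t,\qquad C_T=\mathbb E\sum_{t\le T}c_t(a_t),\qquad C_\infty=\lim_{T\to\infty}C_T.$$

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. Assumptions 1 and 2 are in force unless stated otherwise.

## III. Incentivized Exploration with Hidden Preferences

### A. Incentivized Exploration with Expiring Prices

Algorithm 1 offers an inflated confidence radius on every arm with fewer than $\sqrt t/K$ reviews. An arm that has attracted its fans collects reviews at a linear rate, so its offer expires.

> **Algorithm 1: Expiring Prices**
>
> In round $t$, set $\nu_t=\sqrt t/K$. For each arm $a$, with $n=N_t(a)$, post
> $$c_t(a)=\begin{cases}(\nu_t/n)^{1/4}/\sqrt n&\text{if }n<\nu_t,\\0&\text{otherwise.}\end{cases}$$

**Theorem 1** (Algorithm 1 Regret Bound). *For every $T\ge2$,*

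$$R_T\lesssim\Lambda\log T+K^2(L/p)^4+(l/p)^2.$$

**Theorem 2** (Algorithm 1 Compensation). *Under Assumption 1 alone,*

$$C_\infty\lesssim\sum_a\frac1{g_a}+\sqrt{\frac{K(l+\log K)}{p}}.$$

*Under both assumptions, $C_\infty\lesssim\Lambda+\sqrt{lK/p}$.*

**Remark 1.** Algorithm 1 reads only the clock and the review counts. Multiplying its prices by a positive constant changes only the constants in the proofs. It therefore does not need to know the unit of utility either.

### B. Incentivized Exploration with Demand Probes

Algorithm 1 may wait a long time before rescuing an underrated arm, which accounts for the large additive term in Theorem 1. Algorithm 2 reacts sooner.

If every arm is priced at its confidence radius, each agent follows the UCB rule [6] for her own utility. Algorithm 2 does this only in rare probe rounds. From these it estimates how often UCB would have chosen each arm. In the other rounds it subsidizes only the arms whose review counts are small compared with that estimate.

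> **Algorithm 2: Demand Probes**
>
> For $\tau=1,2,4,\dots$, run an epoch over rounds $\tau\le t<2\tau$.
>
> 1. Set $\beta=6\log(2K\tau)$, $r(n)=\sqrt{2\beta/n}$ and $\rho=\min\{1,(K/\tau)^{2/3}\}$. Reset $P(a)=0$ for all $a$.
> 2. Make each round a *probe* independently with probability $\rho$.
> 3. In a probe, post $c_t(a)=r(N_t(a))$ for all $a$, and then increase $P(a_t)$ by one.
> 4. Call arm $a$ *flagged* if $8\rho N_t(a)\le P(a)+\beta$. In a round that is not a probe, post $r(N_t(a))$ on flagged arms and 0 on the others.

Let $Q=2(1+l)L/p$.

**Theorem 3** (Algorithm 2 Regret Bound). *For every $T\ge2$,*

$$R_T\lesssim\Lambda\left(\log T+(1+l)^2\log^3Q\right).$$

*For an arbitrary fixed sequence of types, without Assumptions 1 and 2, $R_T\lesssim(1+l)\sqrt{KT\log(KT)}$.*

**Remark 2.** A single type gives an ordinary MAB problem, whose minimax regret is $\Omega(\sqrt{KT})$ [17]. For fixed $l$, the second bound is thus optimal up to a logarithmic factor. It also covers populations that change arbitrarily over time.

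**Theorem 4** (Algorithm 2 Compensation). *We have*

$$C_\infty\lesssim(1+l)\Lambda\log^3Q.$$

*For an arbitrary fixed sequence of types, $C_T\lesssim\sqrt{KT\log(KT)}$.*

## IV. Lower Bounds

In this section $K\ge2$, $p\le1/(2K)$ and $L\ge L_0$, where $L_0$ is an absolute constant. The instances satisfy Assumptions 1 and 2. They have dimension at most $K+1$, no drift, and identically distributed continuous noise. The schemes may be randomized and may know the instance.

**Theorem 5** (Regret Lower Bound). *There is an instance on which every scheme with $R_T=o(T)$ and $C_T=o(\sqrt T)$ satisfies*

$$\liminf_{T\to\infty}\frac{R_T}{\log T}\gtrsim\Lambda.$$

**Theorem 6** (Compensation Lower Bound). *There is an instance on which every scheme with $R_T=o(T)$ satisfies $C_\infty\gtrsim\Lambda$.*

Algorithm 1 matches both bounds up to absolute constants. In the worst case, knowing $p$, $F$, or even the attribute vectors saves at most a constant factor.

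## V. Conclusion

With hidden preferences, the optimal total compensation is of order $(L/p)\log K$. Under bounded compensation, the same quantity is the optimal coefficient of $\log T$ in the regret. Both are attained by posting confidence radii as prices and letting them expire. Demand probes add a nearly minimax guarantee for arbitrary populations and reduce the additive regret to $\tilde O(L/p)$. We have not determined whether the factor $\log^3Q$ that they cost can be removed.

## VI. Appendix

### A. Common Material

Draw all noise vectors in advance, and let $\xi_{a,m}(\theta)=\frac1m\sum_{i\le m}\langle\theta,\zeta_{a,i}\rangle$. Let $S_t(a)$ be the total paid for arm $a$ before round $t$. The drift condition gives

$$0\le\hat u_t(\theta,a)-u(\theta,a)-\xi_{a,N_t(a)}(\theta)\le\frac{lS_t(a)}{N_t(a)}.\tag{1}$$

We use two consequences of Ville's inequality for nonnegative supermartingales. First, for fixed $\theta,a$, either sign, and $n,x>0$,

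$$\mathbb P\left(\exists m\ge n:\ \pm\xi_{a,m}(\theta)\ge x\right)\le e^{-nx^2/2}.\tag{2}$$

This follows from the supermartingale $\exp(\pm xm\xi_{a,m}-mx^2/2)$.

Second, let $I_i$ be adapted indicators with conditional means $q_i$, and let $b>0$. Each of the inequalities

$$\tfrac12\sum_{i\le j}q_i-b\ \le\ \sum_{i\le j}I_i\ \le\ 2\sum_{i\le j}q_i+b\tag{3}$$

holds for all $j$, except with probability $e^{-b}$. Indeed, the conditional means of $e^{-I_i}$ and $e^{I_i}$ are at most $e^{-q_i/2}$ and $e^{2q_i}$.

**Lemma 1.** *The fans of each arm have mass at least $p/2$. Under Assumption 2, at most $2Lz/p$ arms have $g_a\le z$. In particular, the $j$-th smallest $g_a$ is at least $jp/(2L)$.*

*Proof.* Continuity of measure gives $F(A_a\ge g_a)\ge p/2$ and $F(A_a>g_a)\le p/2$. Hence each set $\{0<A_a\le g_a\}$ has mass at least $p/2$. These sets are disjoint, and those with $g_a\le z$ lie in $\{M\le z\}$. ∎

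The next lemma bounds the regret of a round in which all arms are well sampled.

**Lemma 2.** *For any scheme, let $w_t=\max_a[c_t(a)+lS_t(a)/N_t(a)]$. Let $B$ be an event determined before $\theta_t$ is drawn, on which $\min_aN_t(a)\ge n$. Then*

$$\mathbb E[\Delta_t\mathbf 1_B]\lesssim\frac{L\log K}{n}+L\,\mathbb E[w_t^2\mathbf 1_B].$$

*Proof.* Let $Z(\theta)=\max_a\sup_{m\ge n}|\xi_{a,m}(\theta)|$. On $B$, the choice rule and (1) give $\Delta_t\le2Z(\theta_t)+w_t$. Also, $\Delta_t>0$ implies $\Delta_t\ge M(\theta_t)$. With $h_\theta(x)=x\mathbf 1\{M(\theta)\le x\}$, we obtain on $B$

$$\Delta_t\le h_{\theta_t}(4Z(\theta_t))+h_{\theta_t}(2w_t).$$

The function $h_\theta$ is nondecreasing, and $\int h_\theta(x)\,dF(\theta)\le Lx^2$. Since $\theta_t$ is independent of $(w_t,\mathbf 1_B)$, the second term contributes at most $4L\,\mathbb E[w_t^2\mathbf 1_B]$.

By (2), every $Z(\theta)$ is stochastically dominated by a variable $Y$ with $\mathbb P(Y>x)=\min\{1,2Ke^{-nx^2/2}\}$. Since $\theta_t$ is independent of the noise, the first term contributes at most $16L\,\mathbb EY^2=32L(1+\log 2K)/n$. ∎

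### B. Material for Theorems 1 and 2

An arm is paid at most once at each review count, and $\nu_t$ increases with $t$. Therefore

$$S_{t+1}(a)\le\nu_t^{1/4}\sum_{1\le m<\nu_t}m^{-3/4}\le4\sqrt{\nu_t}.\tag{4}$$

Put $\lambda=l+\log(eK)$ and $t_0=(64\lambda/p)^2$. For $t\ge t_0$ we have

$$pt/64\ge\lambda\sqrt t\ge2\nu_t.\tag{5}$$

The main step shows that each arm soon collects reviews at a linear rate.

**Lemma 3.** *Under Assumption 1, for $t\ge t_0$, Algorithm 1 satisfies*

$$\mathbb P\left(N_t(a)<pt/32\right)\lesssim(g_a^2\nu_t)^{-4}.$$

*Proof.* Write $g=g_a$ and $\nu=\nu_t$. We may assume $g^2\nu\ge256$, since otherwise the bound is trivial.

In rounds $s\in[t/4,t)$ we have $\nu/2\le\nu_s\le\nu$. An arm with $m$ reviews then has price at least

$$b(m)=(\nu/2)^{1/4}m^{-3/4}\,\mathbf 1\{m<\nu/2\}.$$

Call a fan $\theta$ of $a$ *reliable* if

1. $\xi_{a,m}(\theta)+b(m)>-g/2$ for all $m\ge1$, and
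2. $\xi_{a',m}(\theta)<g/4$ for all $a'\ne a$ and all $m\ge\lambda\nu$.

Reliability depends only on $\theta$ and the noise.

To bound the failure probability of condition 1, apply (2) to the range $m\ge\nu/2$ and to each range $[2^j,2^{j+1})\cap[1,\nu/2)$. This gives at most

$$e^{-g^2\nu/16}+\sum_{j\ge0}\exp\left(-\frac{2^jg^2}{8}-\frac{\sqrt{\nu/2^j}}{8}\right).$$

Since $e^{-\sqrt y/8}\lesssim y^{-4}$, the sum is at most a constant times

$$(g^2\nu)^{-4}\sum_j(2^jg^2)^4e^{-2^jg^2/8}\lesssim(g^2\nu)^{-4}.$$

Condition 2 fails with probability at most $Ke^{-\lambda\nu g^2/32}\le e^{-\nu g^2/32}$. By Fubini's theorem and Markov's inequality, reliable fans thus have mass at least $p/4$, except with probability $O((g^2\nu)^{-4})$.

Suppose a reliable fan arrives in a round $s\in[t/4,t)$. Her score for $a$, including its price, exceeds $u(\theta,a)-g/2$. Any other arm $a'$ with at least $\lambda\nu$ reviews has price zero. By (4), its drift is at most $4l\sqrt\nu/(\lambda\nu)\le g/4$. Its score is therefore below $u(\theta,a')+g/2\le u(\theta,a)-g/2$.

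So she pulls either $a$ or an arm with fewer than $\lambda\nu$ reviews. There are at most $K\lambda\nu=\lambda\sqrt t\le pt/64$ pulls of the second kind.

Now condition on noise for which reliable fans have mass at least $p/4$. The interval contains at least $t/2$ rounds. By (3), at least $pt/16-pt/64$ reliable fans arrive in it, except with probability $e^{-pt/64}\le e^{-\nu}\lesssim(g^2\nu)^{-4}$. At least $pt/32$ of them pull $a$. ∎

*Proof of Theorem 1.* Rounds before $t_0$ cost at most $t_0$. For $t\ge t_0$, let $B_t=\{\min_aN_t(a)\ge pt/32\}$. Lemmas 3 and 1 give

$$\sum_{t\ge t_0}\mathbb P(B_t^c)\lesssim\sum_a\sum_t\min\left\{1,\frac{K^4}{g_a^8t^2}\right\}\lesssim\sum_a\frac{K^2}{g_a^4}\lesssim K^2(L/p)^4.$$

On $B_t$ all prices vanish by (5), and (4) gives $w_t\lesssim l\,t^{-3/4}/p$. Lemma 2 yields

$$\sum_{t_0\le t\le T}\mathbb E[\Delta_t\mathbf 1_{B_t}]\lesssim\Lambda\log T+\frac{Ll^2}{p^2\sqrt{t_0}}\lesssim\Lambda\log T+\frac{Ll}{p}.$$

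Both $t_0$ and $Ll/p$ are $O(K^2(L/p)^4+(l/p)^2)$. ∎

*Proof of Theorem 2.* Fix $a$. Let $\sigma$ be the supremum of the rounds with $c_t(a)>0$, or 0 if there are none.

Take an integer $t\ge t_0$. If $c_s(a)>0$ for some $s\in[t,4t)$, then $N_t(a)<2\nu_t<pt/32$. Applying Lemma 3 at $t,4t,16t,\dots$ gives

$$\mathbb P(\sigma\ge t)\lesssim(g_a^2\nu_t)^{-4}.$$

Hence $\mathbb P(\sqrt{\nu_\sigma}\ge y)\lesssim(g_ay)^{-8}$ for $y\ge\sqrt{\nu_{t_0}}=\sqrt{64\lambda/(pK)}$. By (4), the expected total payment for $a$ is at most

$$4\,\mathbb E\sqrt{\nu_\sigma}\lesssim\frac1{g_a}+\sqrt{\frac{\lambda}{pK}}.$$

Summing over arms proves the first claim. For the second, Lemma 1 gives $\sum_a1/g_a\lesssim\Lambda$, and $K\le1/p$ gives $\sqrt{K\log K/p}\lesssim\Lambda$. ∎

### C. Material for Theorems 3 and 4

Fix the epoch starting at $\tau$. Let $\tilde a_t$ be the arm that agent $t$ *would* pull if round $t$ were a probe. It is determined by the history and $\theta_t$, so it is independent of that round's probe coin.

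Let $U_t(a)$ count the rounds $s\in[\tau,t)$ with $\tilde a_s=a$, and let $P_t(a)$ be the counter $P(a)$ at the start of round $t$. Put

$$z(n)=(3+2l)r(n),\qquad n_t=\min\{N_t(a_t),N_t(\tilde a_t)\},\qquad\phi=\beta/\rho,\qquad z_0=\frac{p}{64L}.$$

Let $G_\tau$ be the event that the following hold for all arms $a$ and all rounds $t$ of the epoch.

- **(G1)** $|\xi_{a,m}(\theta_t)|\le r(m)$ for all $m\le2\tau$.
- **(G2)** $\rho U_t(a)/2-\beta\le P_t(a)\le2\rho U_t(a)+\beta$.
- **(G3)** Every interval $I$ in the epoch contains at least $p|I|/4-\beta$ fans of $a$.
- **(G4)** At most $p\tau/32+\beta$ agents of the epoch have margin at most $z_0$.

By (2), (3) and a union bound,

$$\mathbb P(G_\tau^c)\le(4K\tau^2+2K+K\tau+1)e^{-\beta}\le(2K\tau)^{-4}.$$

The bounds for (G1) and (G2) also hold for any fixed sequence of types.

An epoch has regret at most $\tau$ and compensation at most $\tau\sqrt{2\beta}$. Epochs for which $G_\tau$ or $G_{\tau/2}$ fails therefore contribute $O(1)$ in total to either expectation. We take $G_{1/2}$ to be the sure event.

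The first lemma shows that the algorithm keeps pace with UCB up to a constant factor.

**Lemma 4.** *Under (G1) and (G2), the following hold throughout the epoch.*

*(a) $U_t(a)\le16N_t(a)$, including at $t=2\tau$. Hence, for an integer $n$, at most $16n$ rounds have $\tilde a_t=a$ and $N_t(a)<n$.*

*(b) A flagged arm satisfies $4N_t(a)\le U_t(a)+\phi$.*

*(c) The gap of $\tilde a_t$ is at most $z(N_t(\tilde a_t))$, and $\Delta_t\le z(n_t)$.*

*Proof.* (a) Initially $U_\tau(a)=0$. Both sides are integers, so the inequality can be violated only after a round with equality. In such a round, (G2) gives $P_t(a)+\beta\ge8\rho N_t(a)$, so $a$ is flagged. It keeps its probe price, and no other price exceeds its probe value. Hence $\tilde a_t=a$ implies $a_t=a$, and the inequality is preserved.

(b) Combine the flagging rule with the upper bound in (G2).

(c) Since $\beta$ increases across epochs, an arm with $n$ reviews has been paid at most $\sum_{m<n}r(m)\le2nr(n)$. Suppress $t$ and $\theta_t$, and write $r_a=r(N_t(a))$. Then (1) and (G1) give

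$$u(a)-r_a\le\hat u(a)\le u(a)+(1+2l)r_a.$$

This is the drift bound of [1], [5] in our setting. It follows that

$$\max_au(a)\le\hat u(\tilde a_t)+r_{\tilde a_t}\le u(\tilde a_t)+(2+2l)r_{\tilde a_t}.$$

The actual choice satisfies $\hat u(\tilde a_t)\le\hat u(a_t)+r_{a_t}$. Thus also $\max_au(a)\le u(a_t)+(2+2l)r_{a_t}+r_{\tilde a_t}$. ∎

*Proof of the bounds for arbitrary types.* At the $j$-th pull of $a$ in the epoch, $N_t(a)\ge j$. At the $j$-th round with $\tilde a_t=a$, Lemma 4(a) gives $N_t(a)\ge j/17$. By the Cauchy–Schwarz inequality,

$$\sum_{\tau\le t<2\tau}\big[r(N_t(a_t))+r(N_t(\tilde a_t))\big]\lesssim\sqrt{\beta K\tau}.\tag{6}$$

The epoch's compensation is at most the left side. Its regret is at most $3+2l$ times the left side. Summing over epochs with $\tau\le T$ proves the second claims of Theorems 3 and 4. ∎

We return to Assumptions 1 and 2, and show that few arms remain poorly sampled. Define

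$$W(n)=\lceil4(64n+\beta)/p\rceil\,\lceil\log_4(2K)\rceil\lesssim\frac{(n+\beta)\log K}{p}.$$

**Lemma 5.** *On $G_\tau$, for every integer $n\ge2$ and every $t$ with $\tau+W(n)\le t\le2\tau$, at most $4Lz(n)/p$ arms have $N_t(a)<n$.*

*Proof.* Call an arm *light* while it has fewer than $n$ reviews, and *fragile* if $g_a\le z(n)$. By Lemma 1 there are $f\le2Lz(n)/p$ fragile arms.

Consider a block of $\lceil4(64n+\beta)/p\rceil$ rounds that starts with $s$ light arms. Let $a$ be a non-fragile arm that is still light at its end. By (G3), at least $64n$ fans of $a$ arrive in the block. For each of them, $\tilde a_t$ is light: either it equals $a$, or its gap is at least $g_a>z(n)$ and Lemma 4(c) applies.

Fans of different arms are distinct, and by Lemma 4(a) at most $16ns$ rounds of the block have a light $\tilde a_t$. So the block ends with at most $f+s/4$ light arms.

After $\lceil\log_4(2K)\rceil$ blocks, at most $4f/3+1/2$ light arms remain. As both counts are integers, there are at most $2f$. ∎

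**Lemma 6.** *Restricted to $G_\tau\cap G_{\tau/2}$, the epoch has expected regret $O((1+l)^2\Lambda\beta^2)$. Its expected compensation outside probes is $O((1+l)\Lambda\beta^2)$.*

*Proof.* By Lemma 4(c), the regret is at most

$$\Psi=\sum_{\tau\le t<2\tau}z(n_t)\,\mathbf 1\{M(\theta_t)\le z(n_t)\}.$$

For $n=2,4,\dots,2\tau$, consider the terms with $n_t\in[n/2,n)$. Each is at most $z(n/2)$.

Among the first $W(n)$ rounds, the expected number of nonzero such terms is at most $W(n)Lz(n/2)$. Afterwards, Lemma 5 leaves at most $4Lz(n)/p$ arms with fewer than $n$ reviews. While it has fewer than $n$ reviews, each of these appears as $a_t$ or $\tilde a_t$ at most $17n$ times.

This range of $n_t$ therefore contributes $O((1+l)^2\Lambda\beta(1+\beta/n))$. There are $O(\beta)$ ranges, so

$$\mathbb E[\Psi\mathbf 1_{G_\tau}]\lesssim(1+l)^2\Lambda\beta^2.$$

We split the payments outside probes according to the review count of the paid arm.

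*Counts at least $\phi/2$.* Suppose the last such payment for arm $a$ occurs in round $t$, and let $m=N_t(a)$. These payments for $a$ total at most $2mr(m)$.

By Lemma 4(b), $U_t(a)\ge2m$. So at least $m$ earlier rounds $s$ of the epoch have $\tilde a_s=a\ne a_s$. In each of them, two distinct arms have gap at most $z(n_s)$, which forces $M(\theta_s)\le z(n_s)$. Since $n_s\le m$, each adds at least $z(m)$ to $\Psi$. These rounds are disjoint for different $a$, so the payments total at most $2\Psi/(3+2l)$.

*Counts below $\phi/2$.* These payments total at most $2K\sqrt{\beta\phi}=2K\beta/\sqrt\rho$. If $\rho=1$, this is at most $2\beta/p$. Otherwise $K/\sqrt\rho=\rho\tau$, and there are two cases.

If $\tau<2W(\phi)$, then $\rho\tau\lesssim\beta\log K/p$. The total is then $O(\Lambda\beta^2)$.

If $\tau\ge2W(\phi)$, apply Lemma 5 in the preceding epoch, whose functions $W$ and $z$ are no larger. For each power of two $n\in[2,\phi]$, at most $4Lz(n)/p$ arms have $N_\tau(a)<n$. Payments at counts in $[n/2,n)$ thus total at most

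$$\frac{4Lz(n)}p\cdot n\,r(n/2)\lesssim\frac{(1+l)L\beta}p.$$

These $O(\beta)$ ranges cover all counts below $\phi/2$. ∎

Finally, we show that flags eventually disappear.

**Lemma 7.** *There is an absolute constant $c_0$ such that the following hold for $\tau\ge Q^{c_0}$. On $G_{\tau/2}$, every arm has $N_\tau(a)\ge p\tau/20$. On $G_{\tau/2}\cap G_\tau$, no arm is flagged during the epoch.*

*Proof.* Let $n_0$ be the least integer with $z(n_0)\le z_0$. Then $n_0\lesssim Q^2\beta$ and $W(n_0)\lesssim Q^4\beta$. Also $Q\ge4$, $\beta\le6\log(2Q\tau)$ and $\phi\le\beta\tau^{2/3}$. For a large enough $c_0$, we therefore have

$$W(n_0)\le\tau/4,\qquad\beta\le\phi\le p\tau/80.$$

Apply Lemma 5 in the preceding epoch. Since $4Lz_0/p<1$, every arm has at least $n_0$ reviews from round $3\tau/4$ on. In rounds $[3\tau/4,\tau)$, Lemma 4(c) then gives $\Delta_t\le z_0<\min_ag_a$, so every fan pulls her own arm. By (G3),

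$$N_\tau(a)\ge p\tau/16-\beta\ge p\tau/20.$$

In the current epoch, $\tilde a_t\ne a_t$ forces $M(\theta_t)\le z_0$. By (G4), this happens at most $p\tau/32+\beta\le p\tau/20$ times. Hence $U_t(a)\le2N_t(a)$ and $U_t(a)+\phi<4N_t(a)$. By Lemma 4(b), no arm is flagged. ∎

*Proof of Theorem 4.* The expected probe payment in an epoch equals $\rho\,\mathbb E\sum_tr(N_t(\tilde a_t))$. By (6), the total over all epochs is at most a constant times

$$1+\sum_{\tau=1,2,4,\dots}\min\{1,(K/\tau)^{2/3}\}\sqrt{K\tau\log(2K\tau)}\ \lesssim\ K\sqrt{\log K}\ \lesssim\ \Lambda.$$

By Lemma 7, the other payments in epochs with $\tau\ge Q^{c_0}$ occur only on the failure events, which cost $O(1)$. There are $O(\log Q)$ earlier epochs, each with $\beta\lesssim\log Q$. Lemma 6 bounds their total by $O((1+l)\Lambda\log^3Q)$. ∎

*Proof of Theorem 3.* Take an epoch with $\tau\ge Q^{c_0}$. Put $n=p\tau/20$ and $B=\{\min_aN_\tau(a)\ge n\}$. By Lemma 7, $B$ contains $G_{\tau/2}$. On $B$ we have $w_t\le z(n)$.

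A positive price requires a probe or a flag. By Lemma 7, this has probability at most $\rho+2(K\tau)^{-4}\le3\rho$. Since also $\mathbb E\max_aS_t(a)\le C_\infty$,

$$\mathbb E[w_t^2\mathbf 1_B]\le z(n)\left(3\rho\,r(n)+lC_\infty/n\right).$$

Theorem 4 gives $C_\infty\le Q^{O(1)}$. By Lemma 2, the epoch's expected regret on $B$ is therefore

$$O\left(\Lambda+Q^{O(1)}\beta/\sqrt\tau\right).$$

For a large enough absolute constant $c_1\ge c_0$, the second terms sum to $O(1)$ over $\tau\ge Q^{c_1}$. These epochs contribute $O(\Lambda\log T)$. By Lemma 6, the $O(\log Q)$ earlier epochs contribute $O((1+l)^2\Lambda\log^3Q)$. ∎

### D. Material for Theorems 5 and 6

Number the arms $0,\dots,K-1$. All noise coordinates are independent and uniform on $[-1/4,1/4]$, with standard deviation $v=48^{-1/2}$. Let $e_i$ denote coordinate vectors and $\bar\Phi$ the standard Gaussian tail. Both proofs use the fact that an estimation error can persist over a range of sample sizes.

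**Lemma 8.** *Let $\xi_m$ be the running mean of one noise coordinate. For every $x\ge0$ and all $n$ large enough depending on $x$,*

$$\mathbb P\left(\xi_m\ge x/\sqrt n\ \text{ for all }m\in[n,4n]\right)\ge\tfrac12\bar\Phi\big((4x+1)/v\big).$$

*The same holds for $-\xi_m$.*

*Proof.* By the central limit theorem, $\mathbb P(n\xi_n\ge(4x+1)\sqrt n)$ tends to $\bar\Phi((4x+1)/v)$. Independently, Kolmogorov's inequality shows that the partial sums of the next $3n$ terms stay above $-\sqrt n$ with probability at least $1-3v^2=15/16$. On both events, $m\xi_m\ge4x\sqrt n$ throughout $[n,4n]$. The last claim follows by symmetry. ∎

*Proof of Theorem 5.* Use coordinates $0,\dots,K-1$ and one more coordinate $*$. Let $\mu_a=e_a+e_*$. The population consists of:

- each type $e_a$ with $a\ge1$, with mass $p$;
- the types $\theta^x=xe_0+e_*/2$ for $0<x\le1/(4L)$, with density $L$ in $x$;
- type $e_0$, with the remaining mass, which is at least $1/4$.

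Type $\theta^x$ prefers arm 0 to every other arm by exactly $x$. All other margins equal 1, so both assumptions hold.

Type $e_0$ always estimates arm 0 highest, so she receives at least $c_t(0)$ whatever she pulls. Therefore

$$\sum_{t\le T}\mathbb Ec_t(0)\le4C_T=o(\sqrt T).\tag{7}$$

For every $z>0$, the expected number of suboptimal pulls by round $t$ is at most $Lzt+R_t/z$. It is thus $o(t)$. Put $n=\lceil pt/2\rceil$. With probability tending to one, $N_t(0)\ge n$ and $N_t(a)\in[n,4n]$ for all $a\ge1$.

Apply Lemma 8 to coordinate $*$ with parameter $1+v\sqrt{\log K}/4$. For each arm its event has probability at least $\frac12\bar\Phi(\sqrt{\log K}+5/v)\gtrsim1/K$. By independence, it occurs for some $a\ge1$ with probability bounded below by an absolute constant. Independently, (2) shows that $\xi_{0,m}(e_*)<1/\sqrt n$ for all $m\ge n$ with probability at least $1-e^{-1/2}$.

Let $y_t=v\sqrt{\log K/n}/24$. There is thus an absolute $c>0$ such that, for large $t$, with probability at least $c$ some $a\ge1$ satisfies

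$$\xi_{a,N_t(a)}(e_*)-\xi_{0,N_t(0)}(e_*)\ge6y_t.$$

On this event, every $x\le y_t$ has

$$\hat u_t(\theta^x,a)-\hat u_t(\theta^x,0)\ge3y_t-\tfrac32x>y_t.$$

If also $c_t(0)\le y_t$, type $\theta^x$ does not pull arm 0 and loses $x$. These events are independent of $\theta_t$, and $y_t\le1/(4L)$ for large $t$. Markov's inequality gives

$$\mathbb E\Delta_t\ge\frac{Ly_t^2}{2}\left(c-\frac{\mathbb Ec_t(0)}{y_t}\right).$$

Here $Ly_t^2\gtrsim\Lambda/t$. Summing (7) over dyadic blocks shows that $\sum_{t\le T}y_t\,\mathbb Ec_t(0)=o(\log T)$. The theorem follows by summing over $t$. ∎

*Proof of Theorem 6.* Use coordinates $0,\dots,K-1$. Each type $e_a$ with $a\ge1$ has mass $p$, and $e_0$ has the remaining mass, at least $1/2$. With $\gamma_a=ap/L$, define the attributes by

$$u(e_a,a)=1\quad(a\ge0),\qquad u(e_a,0)=1-\gamma_a\quad(a\ge1),$$

with all other utilities zero. The margins are $\gamma_a$ for $a\ge1$ and 1 for $e_0$, so both assumptions hold. Because the noise is bounded, an agent pulls an arm of zero utility only if she is paid at least $1/2$.

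Every arm is pulled infinitely often almost surely. Otherwise the law of large numbers and Fatou's lemma would give $\liminf R_T/T>0$.

Fix $1\le a\le K^{1/4}$ and let $n=\lfloor\gamma_a^{-2}\rfloor$. Since $1/p\ge2K$,

$$n\ge\frac{(L/p)^2}{2\sqrt K}\ge\frac Lp\sqrt K\ge\Lambda.$$

In particular, $n$ exceeds any given constant if $L_0$ is large enough. Consider three independent events:

1. $\xi_{a,m}(e_a)\le-3/\sqrt n$ for all $m\in[n,4n]$.
2. $\xi_{0,m}(e_a)>-1/\sqrt n$ for all $m\ge n/8$.
3. At least $n/4$ of the first $n-1$ agents have type $e_0$.

By Lemma 8, inequality (2) and Hoeffding's inequality, they hold together with probability at least an absolute constant $c>0$.

We may assume $C_\infty\le c\Lambda/32$, since otherwise we are done. By Markov's inequality, with probability at least $c/2$ the three events hold and the total payment is below $n/16$. We work on this event.

Fewer than $n/8$ agents of type $e_0$ are diverted from arm 0, so $N_t(0)\ge n/8$ for all $t\ge n$. The $n$ pulls of arm $a$ at counts $n,\dots,2n-1$ all occur in such rounds. At each of them,

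$$\hat u_t(e_a,0)-\hat u_t(e_a,a)\ge\frac2{\sqrt n}-\gamma_a\ge\frac1{\sqrt n}.$$

So the pull costs at least $1/\sqrt n$ if the agent has type $e_a$, and at least $1/2$ otherwise. Arm $a$ therefore costs at least $\sqrt n\ge1/(2\gamma_a)$.

Taking expectations and summing over arms,

$$C_\infty\ge\frac c2\sum_{1\le a\le K^{1/4}}\frac{L}{2ap}\ge\frac{c}{16}\Lambda.\qquad∎$$
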